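\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\F{{\mathcal F}}
\def\HH{{\mathcal H(d,l,\mathcal P)}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Norm}{Norm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\title{\bf Optimal Rates for Large Neural Networks with Weight Decay: Regression and Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large neural networks are usually regularized by weight decay, whereas their optimal statistical theory relies on counting parameters. We show that weight decay does this counting by itself when the activation is analytic. We consider networks of fixed depth in which layers of arbitrary width $W$ alternate with bounded layers of polylogarithmic width. Examples are tanh perceptrons with bottlenecks and residual GELU networks with layer normalization. The penalty is $\lambda$ times the sum of squares of all parameters. On a hierarchical composition model with dimension-adjusted smoothness $\gamma$, we prove that the worst-case prediction error is $W^{-2\gamma}+\lambda^{2\gamma/(2\gamma+1)}$ up to logarithmic factors, from above and from below. This holds for every width and for all $\lambda$ down to $\mathrm{polylog}(n)/n$. It locates the flat tail of the error curve and gives its height. At the smallest $\lambda$, that height is the minimax rate up to logarithms, and no tuning to the compositional structure is needed. We obtain corresponding upper bounds for Huber regression, quantile regression and classification. We also prove that a sigmoid network with one hidden layer of unlimited width and weight decay is minimax optimal, up to logarithms, on H\"older classes of every order.
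\end{abstract}

\section{Introduction}

Neural networks often have far more parameters than training examples, and the standard way to regularize them is weight decay \citep{krogh}. The sharpest statistical theory concerns a different regime. Suppose that the regression function is a composition of functions with smoothness $\alpha$ in $t$ variables, and let $\gamma$ be the smallest ratio $\alpha/t$. Then deep networks attain the minimax rate $n^{-2\gamma/(2\gamma+1)}$ up to logarithms, provided that the number of nonzero parameters is tuned to about $n^{1/(2\gamma+1)}$ \citep{sh,kl}.

\citet{zx} study what happens when the width is unrestricted. In their simulations with weight decay, the test error of large networks decreases and then levels off at a positive value. To explain this tail, they penalize a deep ReLU network by a product of layer norms and prove consistency in regression and classification. For compositions with $l$ levels and fixed depth, their least squares rate is $n^{-\beta_1/(2\beta_1+1)}$, where $\beta_1=\min\alpha/(l(t+1))$. This is slower than $n^{-1/2}$ however smooth the target is. It is also only an upper bound, and for deep networks the product penalty differs from weight decay. We are led to the following question.

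\begin{center}
\textit{How high is the tail of the error curve under weight decay,\\ and can it be as low as the minimax rate?}
\end{center}

We answer it for networks with an analytic activation in which wide layers alternate with narrow bounded ones. The answer rests on two facts.

The first fact is that the squared Euclidean norm bounds the number of degrees of freedom. A ReLU neuron can be made arbitrarily cheap without changing its shape. An analytic neuron with bounded input cannot, since small incoming weights make it nearly a polynomial of low degree. All cheap neurons of a layer therefore lie close to one small linear space, however many there are, and every other neuron pays a minimum price. As a result, networks of squared norm $R$ have metric entropy of order $R$, up to logarithms.

The second fact is the converse: $N$ useful degrees of freedom can be bought at a price of order $N$. This requires a construction, because a neuron that directly resolves the scale $1/\nu$ costs $\nu^2$. We use a few layers to compute a sinusoidal encoding of the input. In this encoding, a local kernel of any width can be evaluated with weights of polylogarithmic size.

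Our contributions are as follows.
\begin{itemize}
\item We determine the worst-case error of weight decay on hierarchical composition models, up to logarithms, as a function of the width and of the penalty level $\lambda\ge \mathrm{polylog}(n)/n$. Arbitrarily wide networks attain the minimax rate adaptively (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item With one hidden layer, we obtain the minimax rate up to logarithms on H\"older classes of every order (Theorem \ref{thm:shallow}).
\item We extend the deep upper bound to Huber regression, quantile regression and classification (Theorems \ref{thm:huber}--\ref{thm:class}).
\end{itemize}

\subsection{Related work}

Bounds that depend on the size of the weights rather than on the width go back to \citet{bartlett}; see also \citet{grs}. They were combined with norm-controlled approximation by \citet{jwy}, and applied to compositional targets by \citet{zx}, \citet{jacot} and \citet{huang}. The ReLU networks of \citet{jacot} also alternate wide and narrow layers. These analyses use global complexity bounds, and the resulting rates are no faster than $n^{-1/2}$. For one hidden ReLU layer, nearly minimax rates are known on the variation space \citep{pn} and on H\"older classes with $\alpha<(d+3)/2$ \citep{yz}.

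The closest work is that of \citet{zw}, who also interpret weight decay as a sparsity penalty. They consider sums of narrow deep ReLU networks. Homogeneity turns weight decay into a concave penalty on the summands, and with a tuned penalty level the rate approaches the minimax rate on Besov classes as the depth grows. \citet{zzc} extend this to residual architectures with parallel branches. Our mechanism is analyticity rather than homogeneity. It works at fixed depth, and we apply it to composition models. Adaptive optimal rates are also available from penalties designed to imitate the number of nonzero weights \citep{ok}.

For smooth activations, \citet{liu} prove optimal rates at constant depth, with the network size chosen according to $n$. The idea of covering a wide smooth network by piecewise Taylor polynomials appears in \citet{dk}, and \citet{zx} stress that the dimension of the polynomial space must be tracked. An expansion of the whole network makes the exponent depend on the ambient dimension. We expand only the cheap neurons, one layer at a time.

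Our construction uses three known devices: the approximation of sinusoids by translates of the activation \citep{mm}, the multiplication of frequencies by composition \citep{tel}, and sinusoidal encodings with geometrically spaced frequencies \citep{vas}.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm and $\|f\|_2^2=\E|f(X)|^2$. The sample mean is $\E_n$. The logarithm of the covering number of $\F$ at radius $\delta$ in the supremum norm is $\Ent(\F,\delta)$; the centres need not belong to $\F$. Positive constants $c,C$ may change from line to line, and $a\lesssim b$ means $a\le Cb$. Constants never depend on $n$, on the widths, on $\lambda$, or on the particular target within its model.

\section{Large neural networks with weight decay for least squares regression}\label{sec:ls}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X$ has an arbitrary distribution on $[0,1]^d$. We wish to estimate $m(x)=\E(Y|X=x)$.

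\begin{assump}\label{as:act}
The activation $\phi:\R\to\R$ satisfies $\phi(0)=0$ and extends holomorphically, with bounded derivative, to a strip $\{|\mathrm{Im}\,z|<\rho_0\}$. Some finite real linear combination $\psi$ of real translates of $\phi$ satisfies $\int_\R\psi=1$ and $|\psi(z)|\le Ce^{-c|z|}$ on this strip.
\end{assump}

For $\tanh$, take a multiple of the first difference as $\psi$. For GELU and SiLU, take the second difference. Assumption \ref{as:act} is in force throughout.

A \emph{block} of width $W$ is a map
\[
G(u)=a_0+\sum_{j=1}^W a_j\,\phi(w_j^Tu+b_j),
\]
where the $a_j$ and $w_j$ are vectors. Fix $s\in\{0,1\}$. A network with $L$ blocks is given by
\begin{equation}\label{eq:net}
\begin{aligned}
z_1&=G_1(x),\\
z_\ell&=s\,z_{\ell-1}+G_\ell(\Norm(z_{\ell-1})),\qquad \ell=2,\dots,L-1,\\
g_\theta(x)&=G_L(\Norm(z_{L-1})).
\end{aligned}
\end{equation}
Here $z_\ell\in\R^p$, with $p\ge2$ at least as large as the input and output dimensions. For $L=1$ we put $g_\theta=G_1$. The map $\Norm$ is either the coordinatewise $\tanh$ or layer normalization \citep{ba} without trainable gain,
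\[
\Norm(z)=\frac{z-\bar z}{\sqrt{\epsilon_0+|z-\bar z|^2/p}},
\]
where every entry of $\bar z$ is the mean of $z$ and $\epsilon_0>0$ is fixed. In both cases $\Norm$ is Lipschitz, uniformly in $p$, and takes values in the ball of radius $\sqrt p$.

For $s=0$ and $\phi=\Norm=\tanh$, \eqref{eq:net} is the fully connected tanh network with hidden widths $(W,p,W,\dots,p,W)$. For $s=1$ with GELU and layer normalization, its middle blocks are the feed-forward sublayers of a transformer.

The vector $\theta$ collects all weights and biases. Let $f_\theta$ be $g_\theta$ with each output clipped to $[-M,M]$. Given a loss $\ell$, the estimator is $\hat m=f_{\hat\theta}$, where $\hat\theta$ is any parameter of width $W$ with
\begin{equation}\label{eq:est}
\E_n\ell(Y,f_{\hat\theta}(X))+\lambda|\hat\theta|^2\le\inf_\theta\big\{\E_n\ell(Y,f_\theta(X))+\lambda|\theta|^2\big\}+\delta_{opt}^2 .
\end{equation}
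The number $\delta_{opt}\in[0,1]$ measures the optimization error. In this section $\ell(y,u)=(y-u)^2$.

Let $\F(R)$ be the set of all $f_\theta$, of any width, with $|\theta|^2\le R$. At polynomial accuracy, it is no larger than a model with about $R$ parameters.

\begin{proposition}\label{prop:ent}
For every $a\ge1$ there is $A_0=A_0(a,L,\phi,\Norm)$ such that, for all $R\ge2$ and all $p$,
\[
\Ent\big(\F(R),R^{-a}\big)\le p^{A_0}R\ln R .
\]
\end{proposition}

The targets are those considered by \citet{kl} and \citet{zx}.

\begin{definition}[H\"older ball]
Write $\alpha=k+\beta$ with an integer $k\ge0$ and $\beta\in(0,1]$. The set $H^\alpha(\R^t)$ consists of the functions whose derivatives of order at most $k$ are bounded by one, and whose derivatives of order $k$ are $\beta$-H\"older with constant one.
\end{definition}

\begin{definition}[Hierarchical composition model]
Let $\mathcal P\subset[1,\infty)\times(0,\infty)\times\mathbb N$ be finite. Let $\mathcal H(d,0,\mathcal P)$ be the set of coordinate functions on $[0,1]^d$. For $l\ge1$, the class $\HH$ consists of all $g(f_1,\dots,f_t)$ with $(\alpha,B,t)\in\mathcal P$, $g\in B\cdot H^\alpha(\R^t)$ and $f_i\in\mathcal H(d,l-1,\mathcal P)$. We put $\gamma=\min_{(\alpha,B,t)\in\mathcal P}\alpha/t$.
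\end{definition}

\begin{assump}\label{as:size}
The quantities $d,l,\mathcal P,L,M$ are fixed, with $L\ge14l$ and $M\ge\max_{\mathcal P}B$. The narrow width satisfies $p/\ln n\to\infty$ and $p=n^{o(1)}$.
\end{assump}

\begin{assump}\label{as:noise}
The residual $\varepsilon=Y-m(X)$ satisfies $\E(e^{|\varepsilon|/\sigma}|X)\le2$ for some fixed $\sigma>0$.
\end{assump}

All our deep results are expressed through the function
\[
\Delta(W,\lambda)=W^{-2\gamma}+\lambda^{\frac{2\gamma}{2\gamma+1}} .
\]

\begin{theorem}[Upper bound for the error curve]\label{thm:upper}
Let Assumptions \ref{as:size} and \ref{as:noise} hold and let $m\in\HH$. There is a constant $A$, depending only on $L,\phi,\Norm$ and an upper bound for $\gamma$, with the following property. For large $n$, with probability at least $1-1/n$,
\begin{equation}\label{eq:upper}
\|\hat m-m\|_2^2+\lambda|\hat\theta|^2\lesssim(\ln n)^C\Delta(W,\lambda)+\delta_{opt}^2
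\end{equation}
holds simultaneously for all $W\ge1$, all $\lambda\in[p^A/n,1]$ and all solutions of \eqref{eq:est}.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
In the setting of Theorem \ref{thm:upper}, let $X$ be uniform, and suppose that $\gamma$ is attained by a triple with $t\le d$. There is a constant $A'$ such that the following holds for large $n$. For every $W\ge1$ and $\lambda\in[p^A/n,1]$ there is $m\in\HH$ for which, with probability at least $1-1/n$, every solution of \eqref{eq:est} with $\delta_{opt}^2\le\Delta(W,\lambda)$ satisfies
\[
\|\hat m-m\|_2^2\ge p^{-A'}\Delta(W,\lambda).
\]
\end{theorem}

Take $p=\lceil\ln^2n\rceil$ and $\delta_{opt}=0$. The two theorems then place the worst-case error within a logarithmic factor of $\Delta(W,\lambda)$. This curve decreases until $W$ is about $\lambda^{-1/(2\gamma+1)}$ and is flat afterwards, at the height $\lambda^{2\gamma/(2\gamma+1)}$. For $\lambda=p^A/n$ and any $W\ge n$, we obtain
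\[
\|\hat m-m\|_2^2\lesssim n^{-\frac{2\gamma}{2\gamma+1}}(\ln n)^C .
\]
Under the conditions of Theorem \ref{thm:lower} with Gaussian noise, no estimator has a better exponent \citep{stone,sh}.

The upper bound for $\gamma$ need not be known either. The single choice $\lambda=(\ln n)^{\ln\ln n}/n$ gives the rate $n^{-2\gamma/(2\gamma+1)+o(1)}$ on every hierarchical composition model with at most $L/14$ levels.

\begin{remark}
These are statements about rates. The powers of $\ln n$ are large, the lower bound does not give exact monotonicity in $W$, and we do not analyse an algorithm for \eqref{eq:est}. The restrictions on the architecture are used in an essential way. For ReLU, one block of bounded norm already has entropy at least of order $\delta^{-2d/(d+3)}$ \citep{sx}, so Proposition \ref{prop:ent} fails. Also, $\sqrt p\tanh(z/\sqrt p)\to z$ as $p\to\infty$, so a very wide layer no longer bounds the signal it carries. We make no claim for networks in which all layers are wide.
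\end{remark}

\subsection{Networks with one hidden layer}

When $L=1$, there is no narrow layer. With the logistic activation, \eqref{eq:est} is then, apart from clipping, the criterion of the R package \texttt{nnet} used in the simulations of \citet{zx}.

\begin{theorem}\label{thm:shallow}
Let $L=1$, and let $\phi$ satisfy Assumption \ref{as:act} or be the logistic function. Let Assumption \ref{as:noise} hold and let $m\in M\cdot H^\alpha(\R^d)$, where $\alpha>0$ is arbitrary. Put $\lambda=n^{-\frac{2\alpha+d+2}{2\alpha+d}}\ln^2n$. For large $n$, with probability at least $1-1/n$,
\[
\|\hat m-m\|_2^2\lesssim n^{-\frac{2\alpha}{2\alpha+d}}(\ln n)^{d+2}+\delta_{opt}^2
\qquad\text{for all } W\ge Cn^{\frac d{2\alpha+d}}(\ln n)^d .
\]
\end{theorem}

Thus the condition $\alpha<(d+3)/2$ in the ReLU result of \citet{yz} is not needed for sigmoid networks.

\section{Robust regression with weight decay}

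\subsection{Huber regression}

We now allow heavy tails. Let $\ell(y,u)$ equal $(y-u)^2/2$ if $|y-u|\le\tau$, and $\tau|y-u|-\tau^2/2$ otherwise.

\begin{assump}\label{as:heavy}
We have $\E(\varepsilon|X)=0$ and $\E(|\varepsilon|^q|X)\le v_q$ for some $q\ge1$.
\end{assump}

\begin{theorem}\label{thm:huber}
Let Assumptions \ref{as:size} and \ref{as:heavy} hold and let $m\in\HH$. Fix $\zeta\in(0,1)$ and let $1+2M+(2v_q)^{1/q}\le\tau\le n^\zeta$. There is a constant $A$ such that, for large $n$, with probability at least $1-1/n$,
\[
\|\hat m-m\|_2^2\lesssim(\ln n)^C\Delta(W,\lambda)+\tau^{2-2q}+\delta_{opt}^2
\]
for all $W\ge1$ and $\lambda\in[\tau p^A/n,1]$. If $\varepsilon$ is conditionally symmetric, the term $\tau^{2-2q}$ can be omitted.
\end{theorem}

For symmetric noise, a constant $\tau$ gives the same rate as in Section \ref{sec:ls}. For general noise with $q>1$, optimizing $\tau$ gives $n^{-e+o(1)}$ with $1/e=1+1/(2\gamma)+1/(2q-2)$. This is the exponent that \citet{fgz} obtain for ReLU networks of tuned size.

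\subsection{Quantile regression}

Fix $\varrho\in(0,1)$. In this subsection $m(x)$ is the conditional $\varrho$-quantile of $Y$, and $\ell(y,u)=(y-u)(\varrho-\mathbb I(y<u))$.

\begin{assump}\label{as:quant}
On $[-M,M]$, the conditional law of $Y$ given $X$ has a density that lies between two positive constants.
\end{assump}

\begin{theorem}\label{thm:quant}
Let Assumptions \ref{as:size} and \ref{as:quant} hold and let $m\in\HH$. Then the conclusion of Theorem \ref{thm:upper} holds for the quantile loss.
\end{theorem}

\section{Classification with weight decay}

Let $Y\in\{1,\dots,K\}$ with $K$ fixed, and let $\eta_k(x)=\P(Y=k|X=x)$. The network now has $K-1$ outputs. With the convention $u_K=0$, the cross-entropy loss is
\[
\ell(y,u)=-u_y+\ln\sum_{k=1}^Ke^{u_k}.
\]
The estimated probability vector $\hat\eta$ is the softmax of $(f_{\hat\theta},0)$.

\begin{theorem}\label{thm:class}
Let Assumption \ref{as:size} hold, and suppose that $m_k=\ln(\eta_k/\eta_K)$ belongs to $\HH$ for each $k<K$. There is a constant $A$ such that, for large $n$, with probability at least $1-1/n$,
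\[
\E_X\,\mathrm{KL}\big(\eta(X)\,\|\,\hat\eta(X)\big)\lesssim(\ln n)^C\Delta(W,\lambda)+\delta_{opt}^2
\]
for all $W\ge1$ and $\lambda\in[p^A/n,1]$.
\end{theorem}

The Kullback--Leibler divergence dominates the squared Hellinger distance, so the bound also holds for the risk used by \citet{zx}.

\section{Proofs}

\subsection{Entropy of networks with bounded Euclidean norm}

The \emph{cost} of a block, or of a part of a block, is the sum of squares of its parameters.

Cauchy's estimate for $\phi'$ gives $|\phi^{(k+1)}|\le Ck!(2/\rho_0)^k$ on $\R$. Hence, on a ball of radius $h$, the neuron $\phi(w^Tu+b)$ differs from its Taylor polynomial of degree $k$ by at most
\begin{equation}\label{eq:taylor}
C|w|h\,(2|w|h/\rho_0)^k .
\end{equation}

\begin{lemma}\label{lem:block}
Let $d'\le p$, and let $\mathcal U\subset\{u\in\R^{d'}:|u|\le\sqrt p\}$ be partitioned into $Q$ measurable pieces, each contained in a ball of radius $h\le\sqrt p$. Let $\mathcal G$ be the set of blocks on $\mathcal U$ with a given output dimension at most $p$ and with cost at most $R$, where $R\ge1$. Let $\delta\in(0,1)$. The following hold with $C=C(\phi)$.
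\begin{itemize}
\item[(a)] The members of $\mathcal G$ with at most $W$ neurons have entropy at most $CpW\ln(CpR/\delta)$ at radius $\delta$.
\item[(b)] If $\rho>0$ and an integer $k\ge1$ satisfy $C\sqrt pR\,(2\rho h/\rho_0)^k\le\delta$, then
\[
\Ent(\mathcal G,3\delta)\le Cp\Big\{\frac R{\rho^2}+Q\binom{d'+k}k\Big\}\ln\frac{CpR}\delta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $|\phi(v)|\le C|v|$ and $|\phi'(v)|\le C$. By the Cauchy--Schwarz inequality, every member of $\mathcal G$ is bounded by $C\sqrt pR$. For the same reason, the map from parameters to blocks is $C\sqrt{pR}$-Lipschitz on the ball of radius $\sqrt R$. With $W$ neurons, this ball has dimension at most $(2p+1)W+p$. The volume bound for covering numbers gives (a).

For (b), split a block into two parts. The first contains the neurons with $|w_j|>\rho$. There are at most $R/\rho^2$ of them, so (a) applies. The second contains $a_0$ and all other neurons. Since $\sum_j|a_j||w_j|\le R$, \eqref{eq:taylor} shows that this part is within $\delta$ of a piecewise polynomial of degree $k$. These piecewise polynomials form a fixed linear space of dimension at most $pQ\binom{d'+k}k$, and the ones that occur have norm at most $C\sqrt pR+1$. Cover them at radius $\delta$ by the volume bound and add the two covers.
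\end{proof}

\noindent\textit{Proof of Proposition \ref{prop:ent}.}
Each block is $CR$-Lipschitz, and its input lies in the ball of radius $\sqrt p$. Replace each block by a map that is within $3\delta$ of it on that ball. The resulting errors $e_\ell$ satisfy $e_\ell\le(1+CR)e_{\ell-1}+3\delta$. Therefore
\begin{equation}\label{eq:prop}
\text{the output changes by at most }(CR)^L\delta .
\end{equation}
Since $R\ge2$, it suffices to take $\delta=R^{-a'}$ for a constant $a'$.

Apply Lemma \ref{lem:block}(b) with
\[
Q=1,\qquad h=\sqrt p,\qquad k=\Big\lceil\frac{\ln R}{\ln(p+1)}\Big\rceil,\qquad \frac{2\rho h}{\rho_0}=(p+1)^{-a''}.
\]
We have $(p+1)^k\ge\max(R,p+1)$, so $(2\rho h/\rho_0)^k\le(R(p+1))^{-a''/2}$. The hypothesis of the lemma thus holds when the constant $a''$ is large. Moreover,
\[
\binom{d'+k}k\le(p+1)^k\le(p+1)R,\qquad \rho^{-2}\le Cp(p+1)^{2a''}.
\]
Sum the entropy bounds over the $L$ blocks, and absorb constants and $\ln p$ into a power of $p\ge2$. Clipping does not increase distances, so the result follows. \hfill$\Box$

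\subsection{Deep network approximation at linear cost}

\begin{theorem}\label{thm:approx}
Let $L\ge14l$. There are constants $C_1,N_0$ such that the following holds whenever $N\ge N_0$, $p\ge C_1\ln N$ and $W\ge N(\ln N)^{C_1}$. For every $m\in\HH$ there is a network \eqref{eq:net} with
\[
|\theta|^2\le N(\ln N)^{C_1},\qquad \|g_\theta-m\|_\infty\le C_1N^{-\gamma}.
\]
The same is true for a vector of a fixed number of such functions.
\end{theorem}

We first approximate sinusoids, and then analytic functions.

\begin{lemma}\label{lem:cos}
There is a constant $\omega_0\in(0,1]$ with the following property. For $\xi\ge r\ge1$ and $\beta\in\R$, there is a sum $\sum_ja_j\phi(v/\omega_0+b_j)$ that is within $Ce^{-cr}$ of $\cos(v+\beta)$ on $|v|\le\xi$. It has at most $C\xi r$ terms, with $|a_j|\le C/r$ and $|b_j|\le C\xi$.
\end{lemma}

\begin{proof}
Let $\hat\psi(\omega)=\int\psi(u)e^{-i\omega u}du$. Since $\hat\psi(0)=1$, we can choose $\omega_0\in(0,1]$ with $|\hat\psi(\omega_0)|\ge1/2$. Shifting the contour gives $|\hat\psi(\omega)|\le Ce^{-c|\omega|}$. By Poisson summation, uniformly in $u\in\R$,
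\[
\frac1r\sum_{j\in\Z}e^{i\omega_0j/r}\psi(u-j/r)=\sum_{k\in\Z}\hat\psi(\omega_0+2\pi rk)e^{i(\omega_0+2\pi rk)u}=\hat\psi(\omega_0)e^{i\omega_0u}+O(e^{-cr}).
\]
For $|u|\le\xi/\omega_0$, the terms with $|j|/r>\xi/\omega_0+r$ contribute $O(e^{-cr})$, and we drop them. Put $u=v/\omega_0$, multiply by $e^{i\beta}/\hat\psi(\omega_0)$ and take real parts. Finally, write $\psi$ in terms of translates of $\phi$.
\end{proof}

For $\Omega\ge1$, call $F$ \emph{admissible at scale $\Omega$} if it is holomorphic and bounded by $2$ on the complex $1/\Omega$-neighbourhood of $[-1,1]$, and real at real points. In the next lemma, the variable $y_0$ will absorb the scale factor of layer normalization.

\begin{lemma}\label{lem:gate}
Let $F$ be admissible at scale $\Omega$ and let $r\ge3$ be an integer. There is a block $\tilde F:\R^2\to\R$, with width and cost at most $C(\Omega r)^6$, such that
\begin{equation}\label{eq:gate}
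|\tilde F(y_0,y_1)-F(u)|\le C(\Omega r)^6\big(e^{-cr}+|y_1/y_0-u|\big)
\end{equation}
for all $u\in[-1,1]$, $y_0\in[1/2,1]$ and $y_1\in\R$.
\end{lemma}

\begin{proof}
Let $E=\{y:1/2\le y_0\le1,\ |y_1|\le y_0\}$ and $h=1/(9\Omega)$. The function $F(y_1/y_0)$ is holomorphic and bounded by $2$ on the polydisc of radius $h$ about each point of $E$.

Take the indicator of the $h/4$-neighbourhood of $E$ in the maximum norm, and convolve it $r$ times with the uniform density on $[-h/(4r),h/(4r)]^2$. The result $\chi$ equals one on $E$ and vanishes outside the $h/2$-neighbourhood. Its weak derivatives satisfy $|\partial_i^j\chi|\le(4r/h)^j$ for $j\le r$. On its support, Cauchy's estimate gives $|\partial_i^jF(y_1/y_0)|\le2(2r/h)^j$ for $j\le r$. By Leibniz's rule, the pure derivatives of order $r$ of $\chi(y)F(y_1/y_0)$ are bounded by $2(6r/h)^r$. Its Fourier coefficients on $[-\pi,\pi]^2$ therefore satisfy
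\[
|c_k|\le2\min\Big\{1,\Big(\frac{6r}{h\max_i|k_i|}\Big)^r\Big\}.
\]

Put $\xi=\lceil6er/h\rceil\le C\Omega r$. The frequencies with $\max_i|k_i|>\xi$ contribute at most $C\xi^2e^{-r}$. What remains is a sum of $O(\xi^2)$ terms $|c_k|\cos(k^Ty+\beta_k)$, with $|k^Ty|\le2\xi$ on $E$. Apply Lemma \ref{lem:cos} to each term. This gives $O(\xi^3r)$ neurons with parameters of size $O(\xi)$, so the cost is $O(\xi^6)$. The error on $E$ is at most $C\xi^2e^{-cr}$.

The Lipschitz constant of a block is at most a constant times its cost. Comparing $(y_0,y_1)$ with $(y_0,uy_0)\in E$ proves \eqref{eq:gate}.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:approx}.}
Put $r=\lceil c_*\ln N\rceil$, where the constant $c_*$ is fixed in Step 3. Throughout, $N$ is large.

\medskip\noindent{\sc Step 1. Storing and reading numbers.}
We call the coordinates of $z_\ell$ \emph{registers}. Put $\iota(v)=\operatorname{artanh}(v/2)$ if $\Norm=\tanh$, and $\iota(v)=v/2$ for layer normalization. The \emph{content} of a register with value $z$ is $\iota^{-1}(z)$. The map $\iota^{-1}$ is $2$-Lipschitz on $\R$, and $\iota$ is holomorphic and bounded by one on the disc $|v|\le3/2$.

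Each block will write only to registers that no earlier block has used, and will read the contents written by its predecessor. The skip connection then has no effect on these contents. One register is never written. Each block except the last uses its bias $a_0$ to write the content $1$ to one register. In total, $O(\ln N)$ registers will be written. The error bounds below show, block by block, that their values are at most $2$ in modulus.

Let $\sum_i\beta_iv_i$ be a linear form in the contents read by a block, with $\sum_i|\beta_i|\le2$. We claim that there are affine functions $y_0,y_1$ of the block's input $u$, with coefficient vectors of bounded norm, such that
\begin{equation}\label{eq:read}
y_0\in[1/2,1],\qquad y_1/y_0=\sum_i\beta_iv_i .
\end{equation}
For $\Norm=\tanh$, take $y_0=1$ and $y_1=2\sum_i\beta_iu_i$. For the first block, whose ``contents'' are the coordinates of $x$, take $y_0=1$ and $y_1=\sum_i\beta_ix_i$. For layer normalization, let $u_\circ$ be the input coordinate of the unwritten register. Then
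\[
2\sqrt{\epsilon_0}\,(u_i-u_\circ)=y_0v_i,\qquad\text{where } y_0=\Big(1+\frac{|z-\bar z|^2}{\epsilon_0p}\Big)^{-1/2}.
\]
Applying this to the register with content $1$ shows that $y_0$ is linear in $u$. Since $|z|^2\lesssim\ln N$, we have $y_0\ge1/2$ when $C_1$ is large. This proves \eqref{eq:read}.

By \eqref{eq:read} and Lemma \ref{lem:gate}, a block can evaluate an admissible function of such a linear form, with width and cost $O((\Omega r)^6)$. We call this part of the block a \emph{gate}.

\medskip\noindent{\sc Step 2. Sinusoidal encoding in twelve blocks.}
Fix $(\alpha,B,t)\in\mathcal P$, and suppose that contents $v=(v_1,\dots,v_t)\in[-1,1]^t$ are available. Put $\nu=\lceil N^{1/t}\rceil$. Let $J=12J_0$ be the least multiple of $12$ with $2^J\ge2t\nu$, so that $2^{Jt}\lesssim N$. For $k=1,\dots,12$, the $k$th block writes approximations of the contents
\[
\cos(2^jv_i),\quad\sin(2^jv_i),\qquad 1\le i\le t,\quad 0\le j\le kJ_0 .
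\]
The first block uses gates for $F(u)=\iota(\cos2^ju)$ and $F(u)=\iota(\sin2^ju)$. In block $k+1$, put $j'=\min(j,kJ_0)$, $\vartheta=2^{j'}v_i$ and $b=2^{j-j'}\le2^{J_0}$. The Chebyshev polynomial $T_b$ satisfies
\[
\cos b\vartheta=T_b(\cos\vartheta),\qquad \sin b\vartheta=T_b\Big(\cos\frac\pi{2b}\cos\vartheta+\sin\frac\pi{2b}\sin\vartheta\Big).
\]
So this block uses gates for $F=\iota\circ T_b$.

Markov's inequality gives $|T_b^{(j)}|\le b^{2j}$ on $[-1,1]$ for all $j$. Hence $|T_b(u+w)|\le e^{b^2|w|}$ for $u\in[-1,1]$ and complex $w$. Since $e^{1/3}<3/2$, all the functions $F$ above are admissible at scale $\Omega=3\cdot4^{J_0}$. As $\Omega^6\lesssim2^J\lesssim N$, these $O(\ln N)$ gates have total width and cost at most $N(\ln N)^C$.

Let $e_k$ be the largest error in the contents after block $k$. By \eqref{eq:gate}, $e_{k+1}\le N^2(e^{-cr}+e_k)$ with $e_0=0$. Therefore $e_{12}\le N^{25}e^{-cr}$.

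\medskip\noindent{\sc Step 3. A H\"older function in one more block.}
Let $g$ belong to a fixed multiple of $H^\alpha(\R^t)$. Multiply $g$ by a smooth cutoff that equals one on $[-1,1]^t$ and is supported in $(-\pi,\pi)^t$. Jackson's theorem gives a real trigonometric polynomial $U$, of degree at most $\nu$ in each variable, with
\begin{equation}\label{eq:jackson}
\|U\|_\infty\le C,\qquad \sup_{[-1,1]^t}|U-g|\le C\nu^{-\alpha}.
\end{equation}
Put $D=t(J+1)$ and $\mu=10D^2$, and define
\[
S(v)=\frac1D\sum_{i=1}^t\sum_{j=0}^J\cos(2^jv_i),\qquad \mathcal K(v)=\Big(\frac{1+S(v)}2\Big)^\mu .
\]
We claim that, for $\max_i|k_i|\le\nu$,
\begin{equation}\label{eq:khat}
\hat{\mathcal K}(k)=(2\pi)^{-t}\int_{[-\pi,\pi]^t}\mathcal K(v)\cos(k^Tv)\,dv\ge\tfrac14\big(\pi2^J\sqrt\mu\big)^{-t}.
\end{equation}
Suppose first that some $|v_i|$ exceeds $\pi2^{-J-1}$. Then $2^j|v_i|\in(\pi/2,\pi]$ for some $0\le j\le J$. Hence $S(v)\le1-1/D$ and $\mathcal K(v)\le e^{-5D}$. On the remaining cube, $\mathcal K\ge0$ and $|k^Tv|\le\pi/4$, so $\cos(k^Tv)\ge1/2$. On the smaller cube $\max_i|v_i|\le2^{-J}\mu^{-1/2}$, we have $S\ge1-1/(2\mu)$ and hence $\mathcal K\ge3/4$. Thus
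\[
\hat{\mathcal K}(k)\ge\tfrac38(\pi2^J\sqrt\mu)^{-t}-e^{-5D}.
\]
Since $t\le2^{J-1}$, we have $8\pi2^J\sqrt\mu\le40\cdot8^J\le e^{5(J+1)}$. This proves \eqref{eq:khat}.

Let $V$ be the real trigonometric polynomial with coefficients $\hat U(k)/\hat{\mathcal K}(k)$ for $\max_i|k_i|\le\nu$. Then $U(v)$ is the average of $V(y)\mathcal K(v-y)$ over the torus. This product has degree at most $\nu+\mu2^J<Q:=2\mu2^J$ in each $y_i$. Its average can therefore be computed exactly on the regular grid with $Q^t$ points:
\begin{equation}\label{eq:lookup}
U(v)=\sum_yc_y\mathcal K(v-y),\qquad c_y=Q^{-t}V(y).
\end{equation}
The grid is also exact for $V^2$. By Parseval's identity, \eqref{eq:jackson} and \eqref{eq:khat},
\[
\sum_yc_y^2=Q^{-t}\sum_k|\hat V(k)|^2\lesssim Q^{-t}(4^J\mu)^t\lesssim N .
\]

By the addition formula for the cosine, $S(v-y)$ is a linear form in the encoding of Step 2, with $\sum|\beta_i|\le\sqrt2$. The function $((1+u)/2)^\mu$ is admissible at scale $\mu\lesssim\ln^2N$. Each term of \eqref{eq:lookup} thus needs one gate of polylogarithmic size, with its outer weights multiplied by $c_y$. The total width and cost are at most
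\[
C(\mu r)^6\Big(Q^t+\sum_yc_y^2\Big)\le N(\ln N)^C .
\]
Also $\sum_y|c_y|\le N(\ln N)^C$. By \eqref{eq:gate} and Step 2, the computed value is within $N^{27}e^{-cr}$ of $U(v)$. Fix $c_*$ so that this is at most $N^{-\gamma}$. Since $\nu^{-\alpha}\le N^{-\gamma}$, thirteen blocks compute $g$ with error $O(N^{-\gamma})$, uniformly on $[-1,1]^t$.

\medskip\noindent{\sc Step 4. Composition.}
The function $m$ is described by a tree with $l$ levels and a bounded number of components. Let $B_*=2\max_{\mathcal P}B$. Divide every component by $B_*$ and multiply the corresponding argument of its parent by $B_*$. The new tree computes $m/B_*$. Its components $g$ are bounded by $1/2$ and have bounded H\"older norms. The functions $\iota\circ g$ then have bounded H\"older norms too.

Apply Steps 2 and 3 to $\iota\circ g$, in parallel for all components of one level. The resulting registers have contents $g(v)+O(N^{-\gamma})$. Because $\alpha\ge1$, all components have bounded Lipschitz constants. By induction over the levels, all computed contents are within $O(N^{-\gamma})$ of their true values. In particular they lie in $[-1,1]$, as the next level requires.

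After $13l\le L-1$ blocks, one register has content $m(x)/B_*+O(N^{-\gamma})$. Any further blocks before the last copy this content, using the gate for $F=\iota$. The last block outputs $B_*$ times the gate for $F(u)=u$. Both functions are admissible at scale $3$. Applying \eqref{eq:gate} with $u$ equal to the actual content shows that each of these steps adds an error $O(N^{-\gamma})$. Unused neurons receive zero parameters. Vector targets are treated in parallel. \hfill$\Box$

\subsection{An oracle inequality}

The next lemma is a standard consequence of Bernstein's inequality. Write $Z_f=\ell(Y,f(X))-\ell(Y,m(X))$. The target $m$ and all functions $f$ take values in a cube $[-M,M]^{K'}$ of fixed dimension.

\begin{lemma}\label{lem:oracle}
Let $1\le\tau\le n$ and $b\ge0$. Suppose that
\begin{itemize}
\item[(i)] $|\ell(Y,u)-\ell(Y,u')|\le\Gamma|u-u'|$ on the cube, where $\Gamma=\Gamma(X,Y)$ satisfies $\E(\Gamma^k|X)\le c_0k!\tau^{k-1}$ for all $k\ge1$;
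\item[(ii)] $c_1\|f-m\|_2^2-b\le\E Z_f\le c_2\|f-m\|_2^2+b$ for all $f$;
\item[(iii)] $\Ent(\F(R),n^{-2})\le A_1R+A_2$ for $1\le R\le n^5$.
\end{itemize}
For large $n$, the following holds with probability at least $1-1/n$. For all $W$ and all $\lambda\ge\max(C\tau A_1/n,n^{-3})$, every solution of \eqref{eq:est} satisfies $|\hat\theta|^2\le n^5$ and
\[
\|\hat m-m\|_2^2+\lambda|\hat\theta|^2\lesssim\inf_\theta\big\{\|f_\theta-m\|_2^2+\lambda|\theta|^2\big\}+\frac{\tau(A_1+A_2+\ln n)}n+b+\delta_{opt}^2 .
\]
The infimum is over parameters of width $W$ with $|\theta|^2\le n^5$. The constants depend only on $c_0,c_1,c_2,M,K'$.
\end{lemma}

\begin{proof}
We use Bernstein's inequality in the following form \citep[Theorem 2.10]{blm}. If $\E|Z|^k\le\frac12k!vw^{k-2}$ for all $k\ge2$, then $|(\E_n-\E)Z|\le\sqrt{2vx/n}+wx/n$ with probability at least $1-2e^{-x}$.

Taking $Z=\Gamma$ and $x=n$ gives $\E_n\Gamma\le C\tau$. On this event, comparison with $\theta=0$ in \eqref{eq:est} yields $\lambda|\hat\theta|^2\le C\tau$. Hence $|\hat\theta|^2\le Cn^4\le n^5$.

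For $Z=Z_f$, condition (i) allows $v=2c_0\tau\|f-m\|_2^2$ and $w=C\tau$. So, with probability at least $1-2e^{-x}$,
\[
|(\E_n-\E)Z_f|\le\frac{c_1}8\|f-m\|_2^2+\frac{C\tau x}n .
\]
For each $R=\min(2^j,n^5)$ with $j\ge0$, apply this to the clipped centres of a cover from (iii), with $x=A_1R+A_2+2\ln n$. The total failure probability is at most $1/n$ for large $n$. Passing from a centre to a function within distance $n^{-2}$ changes $(\E_n-\E)Z_f$ by at most $C\tau n^{-2}$. Hence, for all $\theta$ of any width with $|\theta|^2\le n^5$,
\[
|(\E_n-\E)Z_{f_\theta}|\le\frac{c_1}4\|f_\theta-m\|_2^2+\frac{C\tau}n\big(A_1|\theta|^2+A_1+A_2+\ln n\big).
\]
By the condition on $\lambda$, the term involving $|\theta|^2$ is at most $\lambda|\theta|^2/2$. Apply this bound and (ii) to both sides of
\[
\E_nZ_{\hat m}+\lambda|\hat\theta|^2\le\E_nZ_{f_\theta}+\lambda|\theta|^2+\delta_{opt}^2
\]
and rearrange.
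\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Theorems \ref{thm:huber}--\ref{thm:class}}

We first verify (i) and (ii) of Lemma \ref{lem:oracle} for each loss. Put $h(u)=\E\{\ell(Y,m(X)+u)-\ell(Y,m(X))\,|\,X\}$, where $m(X)+u$ ranges over the cube.

\emph{Least squares.} Take $\Gamma=2|\varepsilon|+4M$. Assumption \ref{as:noise} gives (i) with a constant $\tau$. Since $h(u)=u^2$, (ii) holds with $b=0$.

\emph{Huber loss.} Take $\Gamma=\min(\tau,|\varepsilon|+2M)$. Then $\E(\Gamma^k|X)\le\tau^{k-1}(v_q^{1/q}+2M)$. The derivative $h'$ is Lipschitz, and $h''(u)=\P(|\varepsilon-u|<\tau|X)$ almost everywhere. This lies in $[1/2,1]$ by Markov's inequality. Moreover,
\[
|h'(0)|\le\E\{|\varepsilon|\mathbb I(|\varepsilon|>\tau)|X\}\le v_q\tau^{1-q}.
\]
Hence (ii) holds with $c_1=1/8$, $c_2=1$ and $b=2v_q^2\tau^{2-2q}$. Under symmetry $h'(0)=0$, and we can take $b=0$.

\emph{Quantile loss.} Take $\Gamma=\tau=1$. Here $h'(u)=\P(Y\le m(X)+u|X)-\varrho$. By Assumption \ref{as:quant}, $h'(0)=0$ and $h''$ lies between two positive constants. So $b=0$.

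\emph{Cross-entropy.} Take $m=(m_1,\dots,m_{K-1})$ and $\Gamma=\tau=2$. The gradient of $h$ vanishes at zero. Its Hessian is the covariance matrix of the first $K-1$ label indicators under the softmax law. This matrix is bounded and uniformly positive definite on the cube, so $b=0$. Finally, $\E Z_{\hat m}=\E_X\mathrm{KL}(\eta\|\hat\eta)$, which is $O(\|\hat m-m\|_2^2)$ by (ii).

\medskip
We now verify (iii). When $\tau$ is constant, put $\zeta=1/2$. Let $\bar\gamma\ge\gamma$ and $\kappa=(1-\zeta)/(4\bar\gamma+2)$. Apply Proposition \ref{prop:ent} with $a=2/\kappa$ and with $\max(R,n^\kappa)$ in place of $R$. This gives (iii) with
\[
A_1=5p^{A_0}\ln n,\qquad A_2=A_1n^\kappa .
\]
Put $A=A_0+2$. For large $n$, the values of $\lambda$ in the theorems then satisfy the condition of Lemma \ref{lem:oracle}. Since $p=n^{o(1)}$ and $\tau\le n^\zeta$,
\[
\frac{\tau(A_1+A_2+\ln n)}n\le\frac\tau n\,n^{2\kappa}\le\Big(\frac\tau n\Big)^{\frac{2\gamma}{2\gamma+1}}\le\lambda^{\frac{2\gamma}{2\gamma+1}} .
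\]

It remains to bound the infimum. Put
\[
N=\min\big\{W(\ln n)^{-C_1},\ \lambda^{-1/(2\gamma+1)}\big\}\le n .
\]
If $N\ge N_0$, use the network of Theorem \ref{thm:approx}. Clipping does not increase its error. If $N<N_0$, use $\theta=0$. In both cases the infimum is at most a constant times
\[
N^{-2\gamma}+\lambda N(\ln n)^{C_1}\lesssim(\ln n)^C\Delta(W,\lambda).
\]
Lemma \ref{lem:oracle} now gives all four theorems. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}}

Let $(\alpha,B,t)$ attain $\gamma$, with $t\le d$. Choose outer components that equal a small multiple of their first argument on the relevant range. This shows that $\HH$ contains a fixed multiple of $H^\alpha(\R^t)$, as functions of $x_1,\dots,x_t$. The usual construction from disjoint bumps and the Varshamov--Gilbert bound \citep[see][Section 2.6]{tsy} gives, for small $\epsilon$, at least $\exp(c\epsilon^{-1/\gamma})$ members of $\HH$ whose pairwise $L^2$ distances exceed $4\epsilon$.

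Suppose that a class $\mathcal G$ and a large number $h_*$ satisfy
\begin{equation}\label{eq:count}
\Ent(\mathcal G,\epsilon)\le h_*,\qquad \epsilon=c'h_*^{-\gamma},
\end{equation}
where $c'$ is a sufficiently small constant. Each covering ball is within distance $\epsilon$ of at most one member of the packing, and there are fewer balls than members. So some $m\in\HH$ has $L^2$ distance at least $\epsilon$ from all of $\mathcal G$.

Put $N_*=\min(W,\lambda^{-1/(2\gamma+1)})\in[1,n]$ and $a=3\gamma+1$. We exhibit a class $\mathcal G$ that satisfies \eqref{eq:count} with $h_*\le p^CN_*$ and that, under every $m\in\HH$, contains $\hat m$ with probability at least $1-1/n$.

\emph{Case 1: $N_*=W$.} Let $\mathcal G$ consist of the $f_\theta$ of width $W$ with $|\theta|^2\le n^5$. It contains $\hat m$ by Lemma \ref{lem:oracle}. Lemma \ref{lem:block}(a) and \eqref{eq:prop} give
\[
\Ent(\mathcal G,n^{-a})\le CpW\ln n\le p^3W=:h_* .
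\]
For large $n$ we have $h_*\le n^2$, so $\epsilon\ge n^{-a}$ and \eqref{eq:count} holds.

\emph{Case 2: $N_*<W$.} Now $\Delta(W,\lambda)\le2\lambda N_*$. By \eqref{eq:upper}, $|\hat\theta|^2\lesssim(\ln n)^CN_*$, uniformly over $m$. Let $A_0$ be the constant of Proposition \ref{prop:ent} for the present $a$. Take $R=p^{A_3}N_*$ with a sufficiently large constant $A_3\ge A_0$. Then $\mathcal G=\F(R)$ contains $\hat m$, and
\[
\Ent(\mathcal G,R^{-a})\le p^{A_0}R\ln R=:h_*\le R^3 .
\]
For large $n$ we have $\epsilon\ge c'R^{-3\gamma}\ge R^{-a}$, so \eqref{eq:count} holds. Also $h_*\le p^CN_*$, because $\ln R\lesssim\ln n\le p$.

In both cases, for the target $m$ found above,
\[
\|\hat m-m\|_2^2\ge\epsilon^2\ge c'^2(p^CN_*)^{-2\gamma}\ge p^{-A'}\Delta(W,\lambda).
\]
This completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:shallow}}

Put $\nu=\lceil n^{1/(2\alpha+d)}\rceil$, so that $\lambda$ is of order $\ln^2n/(n\nu^2)$. Let $k=r=\lceil c_*\ln n\rceil$ with a large constant $c_*$.

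\emph{Entropy.} Apply Lemma \ref{lem:block}(b) on $[0,1]^d$ with $p=\max(d,2)$, $\rho=\nu$, $h=\rho_0/(4\nu)$, $Q\lesssim\nu^d$ and $\delta=n^{-2}/4$. This gives condition (iii) of Lemma \ref{lem:oracle} with
\[
A_1=C\nu^{-2}\ln n,\qquad A_2=C\nu^d(\ln n)^{d+1}.
\]
For the logistic function, write the network as a constant plus a block with activation $\phi-\phi(0)$. The block is bounded by $CR$. The constant can therefore be restricted to $[-M-CR,M+CR]$ without changing the clipped output. Covering it adds only $O(\ln n)$ to the entropy.

\emph{Approximation.} Take $U$ as in \eqref{eq:jackson}, with $g=m$ and $t=d$. By Parseval's identity, its Fourier coefficients have absolute sum $O(\nu^{d/2})$. Apply Lemma \ref{lem:cos} with $\xi=d\nu$ to every term. That lemma and \eqref{eq:taylor} do not use $\phi(0)=0$. We obtain a network within $O(\nu^{-\alpha})$ of $m$ that satisfies
\[
|w_j|+|b_j|\lesssim\nu,\qquad \Sigma:=\sum_j|a_j|\lesssim\nu^{d/2+1}.
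\]

This network has too many neurons, so we compress it. Partition the cube into cells of radius $c/\nu$. By \eqref{eq:taylor}, each neuron is within $C2^{-k}$ of a piecewise polynomial $P_j$, in a common space of dimension $D\lesssim\nu^d(\ln n)^d$. The function $\Sigma^{-1}\sum_ja_jP_j$ is a convex combination of the functions $\pm P_j$. By Carath\'eodory's theorem, $D+1$ of them suffice. Keep the corresponding neurons with the new coefficients. The absolute sum of the outer weights is still at most $\Sigma$, and the network changes by at most $C\Sigma2^{-k}\le\nu^{-\alpha}$.

Finally, split each neuron with outer weight $a$ into $\lceil|a|/\nu\rceil$ equal copies. There are now at most $D+1+\Sigma/\nu\lesssim\nu^d(\ln n)^d$ neurons, each of cost $O(\nu^2)$. Hence
\[
\|f_\theta-m\|_2^2+\lambda|\theta|^2\lesssim\nu^{-2\alpha}+\frac{\nu^d(\ln n)^{d+2}}n .
\]
For large $n$, we have $|\theta|^2\le n^5$ and $\lambda\ge\max(CA_1/n,n^{-3})$. Lemma \ref{lem:oracle} completes the proof. \hfill$\Box$

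\end{document}
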